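# Coresets for (k, l)-Center Clustering of Curves with Arbitrarily Long Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ε-coresets for the (k, l)-center objective on n polygonal curves in $\mathbb R^d$, with at most m vertices each, under the continuous Fréchet distance. The coresets of Buchin and Rohde grow like $\sqrt n$ and exponentially in m, and they require the ratio of edge length to clustering cost to be $\mathcal O(n^{1/(2m)})$. For fixed k, l, d and ε we show that *every* input has an ε-coreset of cardinality $\mathcal O(m^k)$ if $d=1$ or $k=1$. For $d=1$ the coreset is a subset of the input and is found in time near-linear in n. For $k=1$ and $d\ge2$ we prove existence, using spliced curves of unrestricted complexity. For all k and d we give coresets in which the ratio has exponent $\lfloor m/2\rfloor-1$, with an extra logarithm for odd m.

For $m\ge4$, $l\ge5$ and $\varepsilon\le1/6$ we prove matching limits. Cardinality independent of n and of the ratio is possible only if $d=1$ or $k=1$. The order $m^k$ is optimal for subsets when $d=1$, and the exponent $\lfloor m/2\rfloor-1$ is optimal when $d\ge2$ and $k\ge m/2$.

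## 1 Introduction

Center-based clustering describes a collection of objects by k representatives. When the objects are curves, one also limits the complexity of the representatives, so that they do not reproduce every detail of the data. This leads to the (k, l)-center objective of Driemel, Krivošija and Sohler [11]. Given a set T of n polygonal curves in $\mathbb R^d$ with at most m vertices each, it asks for k curves with at most l vertices each that minimize the largest Fréchet distance from an input curve to its nearest center.

An ε-coreset is a small set of curves that has the same cost as T, up to a factor $1\pm\varepsilon$, for every choice of centers. Buchin and Rohde [8, Theorem 4.2], see also [16], construct ε-coresets of cardinality
$$\mathcal O\big(2^{3m}\sqrt n\; l^{12d^2m}\varepsilon^{-dm}+2^mm^m\big),\qquad\text{provided that }\ \delta/\alpha\in\mathcal O(n^{1/(2m)}).$$
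Here α is the cost of an approximate solution and δ is the length of its longest edge. On other inputs their algorithm fails. We determine when the dependence on n and on $\rho:=2+\delta/\alpha$ can be removed altogether, and we sharpen it where it cannot.

- **Time series (Theorem 4.7).** For $d=1$, every input contains an ε-coreset of cardinality $m^k(kl/\varepsilon)^{\mathcal O(kl)}$. For fixed k, l and ε it is found in time $\widetilde{\mathcal O}(nm^{k+1}+m^3)$. This is our main result. It removes the hypothesis, the factor $\sqrt n$ and the exponential dependence on m.
- **One center (Theorem 5.4).** For $k=1$ and any d, every input has an ε-coreset of cardinality $m(l/\varepsilon)^{\mathcal O(dl)}$. As the definition in [8] permits, its curves need not belong to T. We do not bound their complexity or the time needed to find them.
- **The general case (Theorem 6.3).** Every input contains an ε-coreset of cardinality $k\,l^m\,\mathcal O(\sqrt d/\varepsilon)^{dm}\rho^{\lfloor m/2\rfloor-1}(\log\rho)^{m\bmod 2}$. For fixed k, l and d it is found in time $\widetilde{\mathcal O}(nm+m^3)$. Under the hypothesis of [8], the dependence on n drops from $\sqrt n$ to at most $n^{1/4}$ in the cardinality, and from $n^{1.5}$ to near-linear in the time.

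For $m\ge4$, $l\ge5$ and $\varepsilon\le1/6$, Section 3 shows that the exponent of m in the first result is optimal for subsets. It also shows that the exponent of ρ in the third result is optimal if $d\ge2$ and $k\ge m/2$. Theorems 3.3, 4.7 and 5.4 together give a dichotomy.

▶ **Corollary 1.1.** *Fix k, d, $m\ge4$, $l\ge5$ and $0<\varepsilon\le1/6$. All inputs have ε-coresets of cardinality $\mathcal O(1)$ if and only if $d=1$ or $k=1$. If coresets must be subsets of the input, this holds if and only if $d=1$.*

**Related Work** Driemel et al. [11] give approximation schemes for $d=1$, and Buchin et al. [6] give constant-factor approximations in higher dimensions. We know of no published improvement of the (k, l)-center coresets of [8, 16]. Buchin, Driemel and Rohde [7] note that sublinear coresets would follow from a covering property, which they leave open. For the (k, l)-median objective there are coresets independent of n [9] and of d [15], but these approximate sums and do not control a maximum. Coresets for k-center are also known in minor-free and planar metrics [4, 14].

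Our critical values are a variant of the signature vertices of [11]. Lemma 4.2 and the counting step at the start of Lemma 4.6 follow that paper. Lemma 4.3 is due to Blank and Driemel [3], who extend a lemma of Bringmann et al. [5]. Search trees of bounded depth are a familiar tool for k-center, cf. [2]. That long edges constrain matchings is exploited in [12], and matchings near the diagonal of an arclength parametrization appear in [13]. Section 6 refines the grids of [8]. Coverings of Fréchet balls are also studied in [10].

## 2 Preliminaries

▶ **Definition 2.1.** A *curve* is a continuous map from a compact interval to $\mathbb R^d$. For $m\ge2$, we write $\Delta_m$ for the polygonal curves with at most m vertices. A *matching* of curves f and g is a pair $(\varphi,\psi)$ of continuous non-decreasing surjections from $[0,1]$ onto their domains. Its *width* is $\max_t\|f(\varphi(t))-g(\psi(t))\|$. The Fréchet distance $d_F(f,g)$ is the infimum of the widths.

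We use the following standard facts, cf. [1]. The infimum is attained for polygonal curves, and it does not change if only homeomorphisms are allowed. The triangle inequality holds, and matchings can be concatenated. Moving every vertex by at most η moves a curve by at most η. Applying a 1-Lipschitz map to two curves does not increase their distance. For $f\in\Delta_m$ and $g\in\Delta_l$, one can decide $d_F(f,g)\le r$, and find a matching of width at most r if there is one, in time $\mathcal O(ml)$.

▶ **Definition 2.2.** A *center-set* is a set $C\subset\Delta_l$ with $1\le|C|\le k$. For a finite set T of curves let $\operatorname{cost}(T,C)=\max_{\tau\in T}\min_{\sigma\in C}d_F(\tau,\sigma)$, and let opt be the optimal cost of the input T. A finite non-empty set S of polygonal curves is an *ε-coreset* for T if
$$|\operatorname{cost}(S,C)-\operatorname{cost}(T,C)|\le\varepsilon\operatorname{cost}(T,C)\quad\text{for every center-set }C.$$

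Demanding $|C|=k$ gives the same notion, because C can be padded with distant curves. Throughout, $T\subset\Delta_m$, $|T|=n$, $l\ge2$ and $\varepsilon\in(0,1)$.

▶ **Definition 2.3.** A set of *anchors* is a center-set Γ with $\alpha:=\operatorname{cost}(T,\Gamma)\le6\operatorname{opt}$ in which every member is within distance α of some input curve. We put $\rho:=2+\delta/\alpha$, where δ is the length of a longest edge in Γ.

Anchors can be computed in time $\widetilde{\mathcal O}(km(nl+m^2))$ [6, Corollary 21]. For $d=1$, run that algorithm in the plane and project the result. If $\alpha=0$, one input curve per anchor forms an exact coreset, so we assume $\alpha>0$. Running times refer to fixed d and to a real RAM with floor and logarithm. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

## 3 When Do Long Edges Force Large Coresets?

A long edge has room for a small detail in many different places, and each center can inspect one of them. The next lemma turns this into lower bounds. Split $\{1,\dots,qt\}$ into q parts of size t. A *transversal* is a set with exactly one index from each part.

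▶ **Lemma 3.1.** *Let $1\le q\le k$ and $\varepsilon\le1/6$. Let T consist of one curve $\tau_A$ for each transversal A. Suppose that $\sigma_1,\dots,\sigma_{qt}\in\Delta_l$ satisfy*
$$d_F(\tau_A,\sigma_i)\ge\sqrt2\ \text{ for } i\in A,\qquad d_F(\tau_A,\sigma_i)\le1\ \text{ for } i\notin A.$$
*Then every ε-coreset $S\subseteq T$ has $t^q$ curves. If $k\ge2$, every ε-coreset whatsoever has at least $t^q$ curves.*

**Proof.** The center-set $\{\sigma_i:i\in A\}$ has cost at least $\sqrt2$ on T. So S contains a curve $s_A$ at distance at least $\frac56\sqrt2>\frac76$ from all of its members. If $S\subseteq T$, then $s_A=\tau_A$.

Now let $k\ge2$ and suppose that $s_A=s_B$ with $A\ne B$. Choose distinct $i\in A$ and $j\in B$ in the same part. No transversal contains both, so $\{\sigma_i,\sigma_j\}$ has cost at most 1 on T. Its cost on S exceeds $7/6$, a contradiction. ◀

On the line, the detail that a center detects is a missing zigzag.

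▶ **Theorem 3.2.** *Let $d=1$, $l\ge4$ and $\varepsilon\le1/6$. For all k and m there is a set $T\subset\Delta_m$ for which every ε-coreset $S\subseteq T$ has at least $\big(\frac{m-1}{2k}\big)^k$ curves. For $k\ge2$ this holds for all ε-coresets.*

**Proof.** Let $q=k$, $t=\lfloor\frac{m-2}{2k}\rfloor+1\ge\frac{m-1}{2k}$ and $L=5kt+5$. The vertices of $\sigma_i$ are $0,\,5i+2,\,5i-2,\,L$. The curve $\tau_A$ starts at 0, visits $5j+1$ and then $5j-1$ for each $j\notin A$ in increasing order, and ends at L. It has $2k(t-1)+2\le m$ vertices.

If $i\notin A$, match the two zigzags around $5i$ to each other. Let $\sigma_i$ wait at $5j$ during every other zigzag of $\tau_A$, and match equal values elsewhere. This matching has width 1. If $i\in A$, then $\tau_A$ never passes from above $5i$ to below $5i$, so the distance is at least 2. Now apply Lemma 3.1. ◀

In the plane, a center can also detect a zigzag that is present. This costs only two vertices per detail, however many places there are.

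▶ **Theorem 3.3.** *Let $d\ge2$, $m\ge4$, $l\ge5$, $\varepsilon\le1/6$ and $q=\min\{k,\lfloor m/2\rfloor-1\}$. For every integer $t>k$ there is a set $T\subset\Delta_m$ of $n=t^q$ curves, with $\rho\in\mathcal O(qt)$ for every set of anchors, such that no proper subset of T is an ε-coreset. For $k\ge2$, every ε-coreset has at least n curves.*

**Proof.** Let $L=3qt+3$. The vertices of $\sigma_i$ are $(0,0),(3i-1,0),(3i,1),(3i+1,0),(L,0)$. The curve $\tau_A$ starts at $(0,0)$, visits $(3j+1,0)$ and then $(3j-1,0)$ for each $j\in A$ in increasing order, and ends at $(L,0)$. It has $2q+2\le m$ vertices.

If $i\notin A$, let $\sigma_i$ wait at $(3j,0)$ during each zigzag, and match equal abscissae elsewhere. This has width 1.

Let $i\in A$. The abscissa increases along $\sigma_i$. So every matching pairs $(3i+1,0)$ with a point of abscissa $3i-z$, or pairs $(3i-1,0)$ with a point of abscissa $3i+z$, for some $z\ge0$. The squared distance of that pair is $(1+z)^2+\max\{0,1-z\}^2\ge2$. Hence Lemma 3.1 applies.

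By the triangle inequality, the $n>k$ input curves have pairwise distance at least $\sqrt2-1$. Thus $\alpha\ge\operatorname{opt}>1/5$. Since $\delta\le L+2\alpha$, we get $\rho\le4+5L$. ◀

## 4 Coresets for the (k, l)-center Objective on the Line

Let $d=1$. We first show that a large Fréchet distance is always visible in a short interval of *values*. We then show that, for all centers close to a given input curve, only $m+kl$ such intervals are relevant.

▶ **Definition 4.1.** Let $f\colon[0,1]\to\mathbb R$ be polygonal and $r>0$. The set $\operatorname{Crit}_r(f)$ of *critical values* consists of $f(0)$, $f(1)$ and all y such that, for some $s<u$,

- $y=\max_{[s,u]}f$ and $f(s),f(u)<y-2r$, or
- $y=\min_{[s,u]}f$ and $f(s),f(u)>y+2r$.

Every critical value is a vertex of f, and $\operatorname{Crit}_R(f)\subseteq\operatorname{Crit}_r(f)$ for $R\ge r$. All curves in this section are polygonal.

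▶ **Lemma 4.2.** *If $d_F(f,g)\le r$, then every $y\in\operatorname{Crit}_r(f)$ is within distance r of a vertex of g.*

**Proof.** This is clear for the end points. Let y be a maximum as in the definition. The subcurve of g matched to $f|_{[s,u]}$ has its maximum in $[y-r,y+r]$, and both of its ends lie below $y-r$. So this maximum is a vertex of g. Minima are symmetric. ◀

Call f *$2r$-monotone* if $f(t)\ge f(s)-2r$ whenever $s<t$. The following is a special case of [3, Lemma 2].

▶ **Lemma 4.3** (Blank and Driemel). *Let $f,g\colon[0,1]\to\mathbb R$ be $2r$-monotone with $|f(0)-g(0)|\le r$ and $|f(1)-g(1)|\le r$. If $f(0)\le f\le f(1)$ and $f(0)-r\le g\le f(1)+r$, then $d_F(f,g)\le r$.*

We use it to cut two curves along a strip that contains no critical value.

▶ **Lemma 4.4.** *Let $b-a\ge20r$, and let $[a,b]$ be disjoint from $\operatorname{Crit}_r(f)\cup\operatorname{Crit}_r(g)$. Put $a'=a+10r$ and $b'=b-10r$. If*
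$$d_F(\min\{f,a'\},\min\{g,a'\})\le r\quad\text{and}\quad d_F(\max\{f,b'\},\max\{g,b'\})\le r,$$
*then $d_F(f,g)\le r$.*

**Proof.** Scale so that $r=1$. A *crossing* of f is a parameter interval $[s,u]$ with $\{f(s),f(u)\}=\{a,b\}$ and $a<f<b$ in its interior. Upward and downward crossings alternate.

An upward crossing is 2-monotone. Indeed, if $s\le t_1<t_2\le u$ and $f(t_2)<f(t_1)-2$, then $\max_{[s,t_2]}f$ is a critical value in $[a,b]$. Likewise, a reversed downward crossing is 2-monotone.

The end points of f lie outside $[a,b]$. Consider a piece of f before, between or after the crossings. If it starts at a value at most a, then it stays below b and ends at a value at most a. Its maximum is at most $a+2$, since it would otherwise be critical. Symmetrically, $f\ge b-2$ on the other pieces. All of this also holds for g. By the first hypothesis, f and g start on the same side of $[a,b]$.

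Let $M^-$ and $M^+$ be matchings that witness the two hypotheses. For parameters $(s,t)$ matched by $M^-$ we have
$$g(t)\ge\min\{f(s),a+10\}-1,\qquad\text{and}\qquad |f(s)-g(t)|\le1\ \text{ if } f(s)\le a+8. \tag{1}$$

*The crossings correspond.* In the i-th crossing of f, let $s_i$ be the parameter with $f(s_i)=a+5$ that is closest to the end with value b. Let $M^-$ match it to $t_i$. Then $g(t_i)\in[a+4,a+6]$, so $t_i$ lies in a crossing of g.

Between $s_i$ and $s_{i+1}$ the curve f reaches a or b. By (1), between $t_i$ and $t_{i+1}$ the curve g reaches a value at most $a+1$ or at least $a+9$. So g both rises and falls by at least 3 there, and $t_{i+1}$ lies in a later crossing than $t_i$. Hence g has at least as many crossings as f. By symmetry the numbers are equal. Thus $t_i$ lies in the i-th crossing of g, which has the same direction as the i-th crossing of f.

In the same way, let $s_i'$ be the parameter of the i-th crossing with $f(s_i')=b-5$ that is closest to the end with value a. Then $M^+$ matches it to some $t_i'$ in the i-th crossing of g, and $g(t_i')\in[b-6,b-4]$.

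*The middle parts match.* Suppose the i-th crossing is upward; otherwise reverse both curves. Monotonicity gives $s_i<s_i'$ and $t_i<t_i'$. On $[s_i,s_i']$ we have $a+5\le f\le b-5$.

Let $M^-$ match the end of the crossing of f to v. By (1), $g\ge a+4$ on $[t_i,v]$ and $g(v)\ge a+9$. By monotonicity, $g\ge a+7$ on any part of its crossing after v. So $g\ge a+4$ on $[t_i,t_i']$, and symmetrically $g\le b-4$ there. Lemma 4.3 now matches $f|_{[s_i,s_i']}$ to $g|_{[t_i,t_i']}$ with width at most 1.

*The remaining parts match.* Deleting the middle parts splits f into pieces with $f\le a+7$ and pieces with $f\ge b-7$. A piece of the first kind is delimited by parameters $s_i$ or by ends of f. So $M^-$ matches it to the corresponding piece of g, and the width is at most 1 by (1). For pieces of the second kind use $M^+$. Concatenating all these matchings proves the lemma. ◀

For a closed interval I, let $f_I$ be the composition of f with the nearest-point map onto I. This *clipping* does not increase Fréchet distances. Moreover, $f_I$ has distance zero from the polygonal curve through the clipped vertices of f.

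▶ **Lemma 4.5.** *Let $d_F(f,g)>r$ and $Z=\operatorname{Crit}_r(f)\cup\operatorname{Crit}_r(g)$. Then $d_F(f_I,g_I)>r$ for some connected component I of $Z+[-11r,11r]$.*

**Proof.** Let $I_1<\dots<I_p$ be the components, and let $H_{ij}$ be the convex hull of $I_i\cup I_j$. The maximum and the minimum of a curve are critical or within $2r$ of an end point. So clipping to $H_{1p}$ changes neither curve. Choose $i\le j$ with $j-i$ minimal such that $H=H_{ij}$ satisfies $d_F(f_H,g_H)>r$.

Suppose that $i<j$. Put $a=\max I_i-10r$ and $b=\min I_{i+1}+10r$. The interval $[a,b]$ is longer than $20r$, avoids Z and lies in the interior of H. A critical value of $f_H$ in the interior of H is also critical for f, and the same holds for g. Hence Lemma 4.4 applies to $f_H$ and $g_H$. It shows that the distance exceeds r after clipping to $I_i$ or after clipping to $H_{i+1,j}$. This contradicts minimality. ◀

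We can now treat a single threshold r.

▶ **Lemma 4.6.** *Let $r>0$, $R=(1+\varepsilon)r$ and $N=(m+kl)(202kl/\varepsilon)^l$. In time $\mathcal O(N^knml)$ one can find $S_r\subseteq T$ with $|S_r|\le2N^k$ such that every center-set C with $\operatorname{cost}(T,C)>R$ has $\operatorname{cost}(S_r,C)>r$.*

**Proof.** Compute the sets $\operatorname{Crit}_r(\tau)$ for $\tau\in T$ in time $\mathcal O(nm^2)$, by scanning left and right from every vertex. From their union, greedily select values that are pairwise more than $2r$ apart.

If we reach $kl+1$ values, let $S_r$ contain, for each of them, an input curve for which it is critical. By Lemma 4.2, $\operatorname{cost}(S_r,C)\le r$ would require $kl+1$ distinct vertices in C, so we are done. Otherwise we obtain a set X with $|X|\le kl$ such that every critical value of every input curve is within $2r$ of X.

*Tests.* For $\pi\in T$, let $Y(\pi)$ consist of X and the vertices of π. For each $y\in Y(\pi)$ take the interval $J=[y-100klr,\,y+100klr]$. Take also a grid of at most $202kl/\varepsilon$ points such that every point of J is within $\varepsilon r/2$ of the grid. Every curve σ′ given by a sequence of l grid points defines a *test of π*, namely the set
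$$U=\{\tau\in T:\ d_F(\tau_J,\sigma')>r+\varepsilon r/2\}.$$
So π has at most N tests.

*Claim. Let $\sigma\in\Delta_l$ and $\pi,\tau\in T$ with $d_F(\pi,\sigma)\le r$ and $d_F(\tau,\sigma)>R$. Then some test of π contains τ and contains only curves at distance more than r from σ.*

To see this, apply Lemma 4.5 with radius R. It yields a component I of $Z+[-11R,11R]$ with $d_F(\tau_I,\sigma_I)>R$, where $Z=\operatorname{Crit}_R(\tau)\cup\operatorname{Crit}_R(\sigma)$. The set Z is covered by kl intervals of length $4r$ and by l further points. So the length of I is at most
$$kl(4r+22R)+22lR\le92klr.$$
The values in $\operatorname{Crit}_R(\tau)$ are within $2r$ of X. By Lemma 4.2, those in $\operatorname{Crit}_R(\sigma)$ are within r of vertices of π. Hence I contains some $y\in Y(\pi)$ and is contained in the associated interval J. It follows that $d_F(\tau_J,\sigma_J)>R$.

Round the clipped vertices of σ to the grid. This gives a curve σ′ with $d_F(\sigma_J,\sigma')\le\varepsilon r/2$, whose test U contains τ. Every $\tau'\in U$ satisfies $d_F(\tau',\sigma)\ge d_F(\tau'_J,\sigma_J)>r$. This proves the claim.

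*The search tree.* Each node carries a non-empty set $F\subseteq T$ and an arbitrary *pivot* $\pi\in F$. The root has depth 0 and carries T. A node of depth less than k has a child carrying $F\cap U$ for each test U of its pivot with $F\cap U\neq\emptyset$. Let $S_r$ be the set of all pivots. There are at most $2N^k$ nodes. We evaluate $\mathcal O(N^k)$ tests, each in time $\mathcal O(nml)$.

Let $\tau\in T$ have distance more than R from every member of C. We walk down the tree with the following invariant: at depth j we have $\tau\in F$, and j distinct members of C have distance more than r from all curves in F. This holds at the root.

If the current pivot π has distance more than r from all of C, we are done. Otherwise $d_F(\pi,\sigma)\le r$ for some $\sigma\in C$. This σ is not among the j centers of the invariant, so $j<k$. The claim provides a child that satisfies the invariant, with σ as the additional center. Since the depth is at most k, the walk ends at a pivot that has distance more than r from all of C. ◀

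It remains to combine a geometric sequence of thresholds.

▶ **Theorem 4.7.** *Every set T of n polygonal curves in $\mathbb R$ with at most m vertices each has an ε-coreset $S\subseteq T$ for the (k, l)-center objective with*
$$|S|\le m^k\,(kl/\varepsilon)^{\mathcal O(kl)}.$$
*For fixed k, l and ε, it can be computed deterministically in time $\widetilde{\mathcal O}(nm^{k+1}+m^3)$.*

**Proof.** Compute anchors. For each anchor, put into S one input curve within distance α of it. Add the sets $S_{r_i}$ for all $r_i=(1+\varepsilon)^i\alpha/24$ with $i\ge0$ and $r_i\le2\alpha/\varepsilon$. There are $\mathcal O(\varepsilon^{-1}\log(2/\varepsilon))$ such thresholds, which gives the cardinality and the time.

Let C be a center-set and $c=\operatorname{cost}(T,C)\ge\alpha/6$. Clearly $\operatorname{cost}(S,C)\le c$. Every input curve is within $2\alpha$ of S. So if $c\ge2\alpha/\varepsilon$, then $\operatorname{cost}(S,C)\ge(1-\varepsilon)c$.

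Otherwise take the largest $i\ge0$ with $(1+\varepsilon)r_i<c$. Lemma 4.6 gives
$$\operatorname{cost}(S,C)>r_i\ge c/(1+\varepsilon)^2\ge(1-2\varepsilon)c.$$
Running the construction with $\varepsilon/2$ proves the theorem. ◀

## 5 Coresets for the (1, l)-center Objective

Let $k=1$ and let d be arbitrary. By Theorem 3.3, small subsets do not suffice in general. Instead, we choose extreme input curves for each short stretch of the anchor, and we splice the choices for distant stretches into one curve. The difficulty is to splice without noticeably increasing the distance to any center.

Scale so that $\alpha=1$. Parametrize the anchor γ by arclength on $[0,L]$, and extend it by constants to $\Omega=[-1,L+1]$. Put
$$K=6/\varepsilon,\qquad D=10Kl+2,\qquad\eta=\varepsilon/24,\qquad B=16D/\eta.$$
We write $\|\cdot\|_\infty$ for the maximum of the Euclidean norm over Ω. First we bring all curves onto this common domain.

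▶ **Lemma 5.1.** *Let $f\in\Delta_\mu$ with $d_F(f,\gamma)\le h$, and let $\nu=\mu+l$. Then f has a piecewise affine parametrization on Ω with $\|f-\gamma\|_\infty\le h+1$ and at most ν breakpoints, all of them in $\frac1\nu\mathbb Z$.*

**Proof.** Follow an optimal matching, and record one matched pair for each vertex of either curve. This gives at most ν pairs $(x_i,z_i)$, indexed from 0, with $0=x_0\le x_1\le\dots\le L$ and $\|z_i-\gamma(x_i)\|\le h$. The curve f is the polygon through the $z_i$, and γ is affine on each $[x_i,x_{i+1}]$.

The numbers $x_i'=(\lfloor\nu x_i\rfloor+i)/\nu$ increase strictly and satisfy $|x_i'-x_i|<1$. Set $f(x_i')=z_i$, interpolate affinely, and extend by constants. For $x=(1-\theta)x_i'+\theta x_{i+1}'$, the point $\gamma((1-\theta)x_i+\theta x_{i+1})$ is within h of $f(x)$ and within 1 of $\gamma(x)$. On the two constant pieces use $\gamma(0)$ and $\gamma(L)$ instead. ◀

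An *alignment* is an increasing homeomorphism φ of Ω with $|\varphi(x)-x|\le D$ for all x. For a closed interval $J\subseteq\Omega$ define the local distance
$$d_J(f,g)=\inf_{\varphi\text{ alignment}}\ \max_{x\in J}\|f(x)-g(\varphi(x))\|.$$
It is monotone in J. It depends only on f on J and on g within distance D of J. It changes by at most η if f is perturbed pointwise by at most η.

▶ **Lemma 5.2.** *If curves f and g on Ω satisfy $\|f-\gamma\|_\infty,\|g-\gamma\|_\infty\le K$, then $d_J(f,g)\le d_F(f,g)$ for every J.*

**Proof.** Since $d_F(f,g)\le2K$, it suffices to show that every increasing homeomorphism φ with $\|f-g\circ\varphi\|_\infty\le3K$ is an alignment. We have $\|\gamma-\gamma\circ\varphi\|_\infty\le5K$. So the prefixes of γ up to x and up to $\varphi(x)$ have Fréchet distance at most $5K$.

Each prefix has fewer than l edges, and an edge of length z is matched to a subcurve of length at least $z-10K$. Hence the lengths of the prefixes differ by at most $10Kl$. These lengths are within 1 of x and of $\varphi(x)$, respectively, so $|\varphi(x)-x|\le D$. ◀

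Cut Ω into consecutive *blocks* $E_1,\dots,E_Q$ of length B, where only the last may be shorter. Let $O_1<\dots<O_{p-1}$ be distinct blocks of full length. Let $f_1,\dots,f_p$ be curves on Ω such that $f_j$ and $f_{j+1}$ are affine on $O_j$ and $\|f_j-f_{j+1}\|_\infty\le4$.

Their *splice* is $f=\sum_j\lambda_jf_j$, where the $\lambda_j$ form the following continuous partition of unity. On the middle third of $O_j$, the function $\lambda_{j+1}=1-\lambda_j$ rises linearly from 0 to 1. Outside these middle thirds, all $\lambda_j$ are locally constant. Let $J_j$ reach from the start of $O_{j-1}$ to the end of $O_j$, where $J_1$ starts at $-1$ and $J_p$ ends at $L+1$.

▶ **Lemma 5.3.** *The splice f satisfies $d_F(f,g)\le\max_jd_{J_j}(f_j,g)+\eta$ for every curve g on Ω.*

**Proof.** Let r exceed the maximum. By inverting suitable alignments, we get alignments $\psi_j$ with $\|f_j(\psi_j(y))-g(y)\|\le r$ whenever $\psi_j(y)\in J_j$. For $y\in\Omega$ consider the equation
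$$x=\sum_j\lambda_j(x)\,\psi_j(y). \tag{2}$$
As a function of x, the right-hand side maps Ω into itself and has Lipschitz constant at most $2D\cdot3/B\le1/2$. In y it is continuous and non-decreasing. So (2) has a unique solution $x(y)$, which is continuous, non-decreasing and fixes both ends of Ω. This defines a matching of f and g.

Fix y and let $x=x(y)$. By (2), $|x-y|\le D$, and so $|\psi_j(y)-x|\le2D\le B/3$ for all j. Thus $\lambda_j(x)>0$ implies $\psi_j(y)\in J_j$. By convexity, the point
$$z=\sum_j\lambda_j(x)f_j(\psi_j(y))$$
is within r of $g(y)$.

If some $\lambda_j(x)$ equals 1, then $z=f(x)$. Otherwise x lies in the middle third of some $O_j$, and $\psi_j(y),\psi_{j+1}(y)\in O_j$. Let $f_j'$ and $f_{j+1}'$ be the constant derivatives on $O_j$. They differ by at most $8/B$. By (2),
$$z-f(x)=\sum_{i\in\{j,j+1\}}\lambda_i(x)(\psi_i(y)-x)f_i'=\lambda_{j+1}(x)\,(\psi_{j+1}(y)-x)\,(f_{j+1}'-f_j').$$
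This vector has norm at most $16D/B=\eta$, so the matching has width at most $r+\eta$. ◀

We use this lemma twice: to join input curves, and to localize the distance from a center.

▶ **Theorem 5.4.** *Every finite set T of polygonal curves in $\mathbb R^d$ with at most m vertices each has an ε-coreset for the (1, l)-center objective of cardinality $m\,(l/\varepsilon)^{\mathcal O(dl)}$. Its curves need not belong to T or to $\Delta_m$.*

**Proof.** Parametrize each $\tau\in T$ by Lemma 5.1, so that $\|\tau-\gamma\|_\infty\le2$ and τ has at most $m+l$ breakpoints. Call $\sigma\in\Delta_l$ *near* if $\operatorname{cost}(T,\{\sigma\})\le4/\varepsilon$. Parametrize the near centers by the same lemma, so that $\|\sigma-\gamma\|_\infty\le K$ and σ has at most $2l$ breakpoints, all in $\frac1{2l}\mathbb Z$.

For $1\le i\le Q$ define the *window* $W_i=E_i\cup\dots\cup E_{i+2l+1}$ and its extension $W_i^+=E_{i-1}\cup\dots\cup E_{i+2l+2}$. Blocks that do not exist are empty. A window has length at most $w=(2l+2)B\in\mathcal O(l^2/\varepsilon^2)$.

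*Construction.* On $W_i$, all near centers take values in one ball of radius $K+w$. Round their values at the breakpoints and at the ends of $W_i$ to an η-net of this ball, and interpolate. This yields at most
$$N=\Big\lceil(2lw+2)^{2l}\big(1+2(K+w)/\eta\big)^{d(2l+2)}\Big\rceil=(l/\varepsilon)^{\mathcal O(dl)}$$
functions on $W_i$. List them as $\sigma_{i,1},\dots,\sigma_{i,N}$, with repetitions if necessary. On $W_i$, every near center is pointwise within η of one of them. Choose $\tau_{i,a}\in T$ to maximize $d_{W_i}(\sigma_{i,a},\cdot)$.

Let $M=2m+4l+5$. Between $W_i^+$ and $W_{i+M}^+$ there are $2(m+l)+1$ full blocks. On at least one of them, both $\tau_{i,a}$ and $\tau_{i+M,a}$ are affine. For $1\le a\le N$ and $1\le i\le\min\{M,Q\}$, splice $\tau_{i,a},\tau_{i+M,a},\tau_{i+2M,a},\dots$ along such blocks.

The resulting set S′ has at most MN curves, and each $s\in S'$ satisfies $\|s-\gamma\|_\infty\le2$. For every pair $(i,a)$, some member of S′ agrees with $\tau_{i,a}$ on $W_i^+$. We obtain S by replacing each member of S′ with a polygonal curve within distance η of it.

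*Correctness.* Let $\sigma\in\Delta_l$ and $c=\operatorname{cost}(T,\{\sigma\})\ge1/6$. Every curve of S is within distance 4 of every curve of T. So if σ is not near, the error is at most $4\le\varepsilon c$.

Let σ be near. Lemmas 5.3 and 5.2 give $d_F(s,\sigma)\le c+\eta$ for all $s\in S'$.

For the other direction, take $\tau\in T$ with $d_F(\sigma,\tau)=c$. Regard σ as a splice of copies of itself, along all blocks among $E_2,\dots,E_{Q-1}$ on which it is affine. Each $J_j$ then consists of at most $2l+2$ blocks and so lies in a window. By Lemma 5.3, $c\le d_{W_i}(\sigma,\tau)+\eta$ for some i. Let $\sigma_{i,a}$ approximate σ on $W_i$, and let $s\in S'$ agree with $\tau_{i,a}$ on $W_i^+$. Then
$$c\le d_{W_i}(\sigma_{i,a},\tau)+2\eta\le d_{W_i}(\sigma_{i,a},s)+2\eta\le d_{W_i}(\sigma,s)+3\eta\le d_F(\sigma,s)+3\eta,$$
where the last step is Lemma 5.2. Altogether, $|\operatorname{cost}(S,\{\sigma\})-c|\le4\eta=\varepsilon/6\le\varepsilon c$. ◀

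## 6 Coresets for the (k, l)-center Objective in Any Dimension

In the remaining cases, Theorem 3.3 forces a dependence on ρ. As in [8], we label curves by the cells that contain their vertices and keep one curve per label. The saving comes from cells of varying length. A vertex that is far from its neighbors can slide a long way along the anchor without changing the curve much.

Scale so that $\alpha=1$, and let $\eta=\varepsilon/120$. Let $\tau\in T$ have vertices $v_1,\dots,v_m$, repeating a vertex if necessary. Fix a matching of width at most 1 between τ and an anchor γ, parametrized by arclength on $[0,L]$. It assigns positions $0=x_1\le\dots\le x_m=L$ to the vertices. Let $e_i$ be an edge of γ containing position $x_i$, and let $u_i$ be its unit direction. An edge of length zero gets an arbitrary direction.

Put $g_1=g_m=0$. For $1<i<m$, let $g_i$ be the distance from $x_i$ to the nearest of four positions: $x_{i-1}$, $x_{i+1}$ and the two ends of $e_i$. Let $h_i$ be the power of two with $h_i\le\max\{1,g_i\}<2h_i$.

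For each edge and each power of two h, fix a tiling of $\mathbb R^d$ by boxes with side $\eta h$ in the direction of the edge and side $\eta/\sqrt d$ in the other directions. The *label* of τ records γ and, for each i, the edge $e_i$, the number $h_i$ and the box of the corresponding tiling that contains $v_i$.

▶ **Lemma 6.1.** *Curves τ and τ′ with the same label have distance at most $20\eta$.*

**Proof.** The i-th vertex $v_i'$ of τ′ is within $2\eta$ of $v_i+t_iu_i$ for some $t_i$ with $|t_i|\le\eta g_i$. Here we take $t_i=0$ if $g_i<1$. If $t_i=0$, put $v_i^-=v_i^+=v_i^*=v_i$.

Otherwise let $a_i$ and $b_i$ be points of τ matched to the positions $x_i-g_i/3$ and $x_i+g_i/3$. They lie on the edges of τ that enter and leave $v_i$, respectively. Both $v_i-a_i$ and $b_i-v_i$ are within 2 of $(g_i/3)u_i$. With $\theta_i=3t_i/g_i\in[-3\eta,3\eta]$, define
$$v_i^-=v_i+\theta_i(v_i-a_i),\qquad v_i^+=v_i+\theta_i(b_i-v_i).$$
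Both points are within $6\eta$ of $v_i+t_iu_i$. So they are within $12\eta$ of each other and within $8\eta$ of $v_i'$. Let $v_i^*=v_i^+$ if $t_i>0$, and $v_i^*=v_i^-$ if $t_i<0$. Then $v_i^*$ lies on τ between $a_i$ and $b_i$. Hence $v_1^*,\dots,v_m^*$ occur on τ in this order.

Consider the subcurve from $v_i^*$ to $v_{i+1}^*$. Its only possible inner vertices are $v_i$, if $t_i<0$, and $v_{i+1}$, if $t_{i+1}>0$. Move its first vertex to $v_i^+$ and its last vertex to $v_{i+1}^-$, each by at most $12\eta$. Now all its vertices lie in order on a line containing $v_i$ and $v_{i+1}$. So it has become the segment from $v_i^+$ to $v_{i+1}^-$, which is within $8\eta$ of the i-th edge of τ′. Concatenate over all i. ◀

▶ **Lemma 6.2.** *At most $k\,l^m\,\mathcal O(\sqrt d/\varepsilon)^{dm}\rho^{\lfloor m/2\rfloor-1}(\log\rho)^{m\bmod2}$ labels occur.*

**Proof.** Fix γ and the edges $e_i$, for which there are at most $kl^m$ choices. Call $(h_i,\lfloor x_i/h_i\rfloor)$ the *entry* of i. Given the entry, $v_i$ lies within distance 1 of a known piece of $e_i$ of length at most $h_i$. This leaves $\mathcal O(\sqrt d/\eta)^d$ boxes. It remains to count the sequences of entries. The entries of 1 and m are fixed.

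Let every other index i point to one of the four objects that realizes $g_i$. Fix these pointers, in at most $4^m$ ways. Following pointers leads to an end of an edge, to index 1 or m, or to a *pair* of consecutive indices that point to each other.

The two indices of a pair have the same g, hence the same $h\le\rho$, and their positions differ by less than $2h$. Edges have length at most ρ. So there are $\sum_h\mathcal O(\rho/h)=\mathcal O(\rho)$ choices for their two entries together.

We choose each remaining entry after the entry of the index it points to, if any. If i points to an index j, then $g_j\le g_i$, so $h_j\le h_i$. Also $|x_i-x_j|<2h_i$. Thus, once $h_i$ is chosen in $\mathcal O(\log\rho)$ ways, $\mathcal O(1)$ values remain for $\lfloor x_i/h_i\rfloor$. The same holds if i points to an end of $e_i$.

With q pairs we get $2^{\mathcal O(m)}\rho^q(\log\rho)^{m-2-2q}$ sequences. The lemma follows because $q\le\lfloor m/2\rfloor-1$ and $\log^2\rho\in\mathcal O(\rho)$. ◀

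▶ **Theorem 6.3.** *Every set T of n polygonal curves in $\mathbb R^d$ with at most m vertices each has an ε-coreset $S\subseteq T$ for the (k, l)-center objective with*
$$|S|\le k\,l^m\,\mathcal O(\sqrt d/\varepsilon)^{dm}\,\rho^{\lfloor m/2\rfloor-1}(\log\rho)^{m\bmod2}.$$
*For fixed k, l and d it can be computed in time $\widetilde{\mathcal O}(nm+m^3)$, with ρ referring to the computed anchors.*

**Proof.** Keep one curve per label. Lemma 6.2 bounds the cardinality. By Lemma 6.1, every input curve is within $20\eta\alpha=\varepsilon\alpha/6\le\varepsilon\operatorname{opt}$ of a kept curve, so S is an ε-coreset. Given the anchors, the matchings and labels take time $\mathcal O(nkml)$. Sorting the labels takes time $\mathcal O(nm\log n)$. ◀
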